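# The Randomness Cost of Dynamic Non-Bayesian Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Monderer and Tennenholtz (1997) studied an agent who repeats an unknown decision problem against Nature, and who observes the state and the reward after each stage. A strategy is $\delta$-optimal if, with probability $1-\delta$, it obtains the competitive ratio in a $1-\delta$ fraction of the stages. They showed that a stochastic strategy can do this and that a deterministic one cannot. We determine how much randomness is needed. For $n_A\ge2$ actions, $n_S\ge2$ states and fixed $\delta<1/2$, the least entropy that a $\delta$-optimal strategy must spend in its first $T$ stages is $\Theta(\log T)$. With two actions, the optimal coefficient of $\log_2T$ is exactly $(n_S-1)(1-\delta)(1-2\delta)/\delta$. With more actions, we determine the coefficient up to a logarithmic factor when $\delta\le1/4$, and up to an absolute constant when $\delta\le n_A^{1-n_S}/4$. Logarithmic entropy is compatible with a polynomial rate of convergence. In contrast, if Nature fixes its states in advance, $O(\log(n_An_S/\delta))$ coin tosses suffice for the entire infinite play. This refutes a claim in the original paper that it is enough to consider fixed sequences of states.

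## 1. Introduction

An agent who does not know its reward function has to experiment. When the environment reacts to the agent, the experiments may also have to be unpredictable. Consider a dispatcher who picks a carrier every morning, and learns in the evening what the road conditions were and how the carrier performed. She has never seen her second carrier work in snow. If she tries him on a fixed schedule, and snow falls only on the other days, she will never find out what she is losing. A dispatcher who makes no assumptions about the weather cannot rule this out.

Monderer and Tennenholtz (1997) formalized such situations as repeated games against Nature with an unknown reward function. They asked that the *competitive ratio* of the one-shot problem be obtained in all but a fraction $\delta$ of the stages, with probability at least $1-\delta$. Their main theorem concerns *perfect monitoring*, in which each state is revealed after it occurs. It provides a strategy that meets the requirement after polynomially many stages. This strategy randomizes at every stage, so the number of random bits it consumes grows linearly with time. They also showed that no deterministic strategy works when $\delta$ is small.

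These results leave open how far the theorem can be derandomized. There are only finitely many rewards to discover, so one might expect finitely many coin tosses to be enough. We show that this is correct when Nature chooses its states in advance, and wrong when Nature may react to past actions, as the model allows. In the latter case, for every fixed $\delta<1/2$, the amount of randomness needed in $T$ stages is of order $\log T$.

To state the results, suppose that there are $k+1\ge2$ actions and $m+1\ge2$ states. Let $\kappa(\delta)$ be the best achievable coefficient of $\log_2T$. For every $\delta<1/2$ we prove

$$\frac{(1-\delta)(1-2\delta)}{\delta}\,km\;\le\;\kappa(\delta)\;\le\;\frac{2}{\delta}\,km\,\bigl(1+\ln\min(k,m)\bigr).$$

The left inequality is an equality when there are two actions. The right inequality is tight up to an absolute constant when $\delta\le\frac14(k+1)^{-m}$.

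Section 2 defines the model and the measure of randomness. Section 3 proves the lower bounds. Section 4 constructs the corresponding strategies, and also treats strategies that are $\delta$-optimal for all $\delta$ at once. Section 5 shows that a short random seed suffices against fixed sequences of states. Section 6 discusses related work.

## 2. Preliminaries

We use the perfect monitoring model of Monderer and Tennenholtz (1997). The agent knows a set $A$ of $n_A\ge2$ *actions* and a set $S$ of $n_S\ge2$ *states*. It does not know the *utility function* $u:A\times S\to(0,\infty)$. Put

$$k=n_A-1,\qquad m=n_S-1,\qquad \mu=\min(k,m),\qquad n=\max(n_A,n_S).$$

We write $\log$ for the logarithm to base 2. The *competitive ratio* is

$$CR=\min_{a\in A}\max_{s\in S}c(a,s),\qquad\text{where}\quad c(a,s)=\frac{\max_{b\in A}u(b,s)}{u(a,s)}.$$

An action that attains the minimum is a *$CR$ action*.

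At stage $t$ the agent chooses $a_t$ and Nature simultaneously chooses $s_t$. The agent then observes $s_t$ and $u(a_t,s_t)$. A strategy $F$ of the agent maps each observed history $h_{t-1}$ to a distribution $F(h_{t-1})$ on $A$. A strategy $G$ of Nature maps each history of actions and states to a distribution on $S$. A strategy is *pure* if it never randomizes. An initial lottery over finitely many strategies is identified with the equivalent strategy, obtained by conditioning the lottery on the history.

Stage $t$ is *bad* if $c(a_t,s_t)>CR$. Let $B_T$ be the number of bad stages among the first $T$. The strategy $F$ is *$\delta$-optimal* if there is an integer $K$ such that, for all $u$ and $G$,

$$\mathrm{Prob}\,(B_T\le\delta T\ \text{ for every }T\ge K)\ge1-\delta.\tag{1}$$

It is *optimal* if it is $\delta$-optimal for every $\delta>0$.

We measure randomness by the strategic entropy of Neyman and Okada (1999). Let $H$ denote Shannon entropy, and define

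$$H_T(F)=\sup_{u,G}H(a_1,\dots,a_T)=\sup_{u,G}\ \mathbf E\sum_{t=1}^TH\bigl(F(h_{t-1})\bigr).\tag{2}$$

Here $G$ ranges over pure strategies, and the equality is the chain rule. This quantity counts coin tosses. Generating a discrete random variable of entropy $H$ takes at least $H$ fair tosses in expectation (Knuth & Yao, 1976). The interval algorithm, which can be run stage by stage, takes at most $H+3$ (Han & Hoshi, 1997). We study

$$\kappa(\delta)=\inf_{F\ \delta\text{-optimal}}\ \limsup_{T\to\infty}\frac{H_T(F)}{\log T}.$$

Our strategies use the greedy rule of Monderer and Tennenholtz. View $u$ as a matrix whose columns are the states. An entry $(a,s)$ is *known* once it has been played, and a column is *complete* if all its entries are known. For a known entry, let $\hat c(a,s)$ be the largest known utility in column $s$ divided by $u(a,s)$. For an unknown entry, let $\hat c(a,s)=1$. The *greedy action* is the first action, in a fixed order, that minimizes $\max_s\hat c(a,s)$.

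**Observation 2.1:** *If the agent plays the greedy action and the column of the current state is complete, then the stage is not bad.*

Indeed, $\hat c\le c$ everywhere, so the greedy action $a$ satisfies $\max_s\hat c(a,s)\le CR$. On a complete column, $\hat c=c$.

## 3. The Lower Bound

The idea is as follows. Nature has one state in which nothing remains to be learned, and other states that may hide large rewards. It uses the latter only when the agent's probability of experimenting is below a threshold $\eta$, which is roughly $1/T$. The agent can allow this in only about a fraction $\delta$ of the stages. In most other stages it must experiment with probability above $\eta$, and these experiments are wasted. Each discovery therefore costs about $1/\delta$ experiments, and the timing of each experiment costs about $\log T$ bits.

**Theorem 3.1:** *Let $0<\delta<1/2$, and let $F$ be $\delta$-optimal.*

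*(a) We have*
$$\liminf_{T\to\infty}\frac{H_T(F)}{\log T}\ge\frac{(1-\delta)(1-2\delta)}{\delta}\,km.$$

*(b) If $\mu\ge36$ and $\delta\le\frac14(k+1)^{-m}$, then*
$$\liminf_{T\to\infty}\frac{H_T(F)}{\log T}\ge\frac{km\ln\mu}{60\,\delta}.$$

In particular, no lottery over finitely many pure strategies is $\delta$-optimal for any $\delta<1/2$.

We describe the decision problems and Nature's strategy, and then prove two lemmas. Throughout this section $\delta$, $F$ and the integer $K$ in (1) are fixed.

**The decision problems.** Fix $a^0\in A$ and $s^0\in S$, and let $R=A\setminus\{a^0\}$ and $C=S\setminus\{s^0\}$. For $N\subseteq R\times C$ define $u_N$ as follows, where $b\in R$ and $s\in C$:

$$u_N(a^0,s^0)=4,\qquad u_N(b,s^0)=u_N(a^0,s)=1,\qquad u_N(b,s)=\begin{cases}8&\text{if }(b,s)\in N,\\2&\text{otherwise.}\end{cases}$$

In all these problems the worst ratio of each $b\in R$ is 4.

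- Under $u_\emptyset$ the worst ratio of $a^0$ is 2. Hence $CR=2$, and every pair in $R\times\{s^0\}$ is bad.
- Under $u_N$ with $N\ne\emptyset$ the worst ratio of $a^0$ is 8. Hence $CR=4$, and $(a^0,s)$ is bad whenever column $s$ meets $N$.

**Plans.** For $U\subseteq R\times C$ let $U_s=\{b:(b,s)\in U\}$, and call column $s$ *live* if $U_s\ne\emptyset$. A *plan* consists of a function $\Phi\ge0$ on the subsets of $R\times C$, with $\Phi(\emptyset)=0$, and a nonempty set $O(U)$ of live columns for each $U\neq\emptyset$. We require that for every $U\ne\emptyset$ and every $x\in[0,\infty)^R$ there is an $s\in O(U)$ with

$$\sum_{b\in U_s}x_b\bigl[\Phi(U)-\Phi(U\setminus\{(b,s)\})\bigr]\le\sum_{b\in R}x_b.\tag{3}$$

Let $\Phi^*$ be the maximum of $\Phi$, attained at a set $U^*$.

**Nature's strategy.** Fix a plan and a horizon $T$. Put $L=\lceil\log T\rceil$ and $J=km$, and define

$$T_j=L^{2j}\lfloor T/L^{2J}\rfloor\quad(0\le j\le J),\qquad\eta_j=\frac L{T_j}=\frac1{LT_{j-1}}\quad(1\le j\le J).$$

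Take $T$ so large that $T_0\ge K$. *Window $j$* consists of the stages $T_{j-1}<t\le T_j$.

Nature maintains a set $U$, initially $U^*$. A window becomes *active* at its first stage if $U\ne\emptyset$, and stays active until it is stopped. Whenever no window is active, Nature plays $s^0$.

At a stage $t$ of an active window $j$, Nature computes the distribution that $F$ prescribes for the current history under $u_\emptyset$. Let $x$ be its restriction to $R$, and let $\varepsilon_t=\sum_{b\in R}x_b$. If $\varepsilon_t>\eta_j$, Nature plays $s^0$. Otherwise it *probes*, which means that it plays the first $s\in O(U)$ satisfying (3).

The window is stopped after the first stage $\tau$ at which one of the following conditions holds. The first applicable rule updates $U$.

1. The pair $(a_\tau,s_\tau)$ lies in $U$. Delete it from $U$.
2. More than $\delta\tau$ stages of this window had their pair in $R\times\{s^0\}$. Set $U=\emptyset$.
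3. More than $\delta\tau$ stages of this window had their pair in $\{a^0\}\times C$. Delete from $U$ all entries in the columns $O(U)$.
4. $\tau=T_j$. Set $U=\emptyset$.

This defines a pure strategy $G$. Every active window shrinks $U$, so $U$ is empty at the end. Entries that remain in $U$ have never been played. Unless stated otherwise, probabilities refer to $F$, $G$ and $u_\emptyset$.

An application of rule 2 violates the event in (1). Therefore

$$\mathrm{Prob}\,(\text{rule 2 is ever applied})\le\delta.\tag{4}$$

For $N\ne\emptyset$, let $D_N$ be the event that rule 3 is applied to a set $U\supseteq N$ such that $N$ meets every column of $O(U)$. This event is a disjoint union of finite histories, each ending at the first such application. No entry of $N$ is played in these histories, so each has the same probability under $u_N$ as under $u_\emptyset$. Under $u_N$, all the stages counted by rule 3 are bad. Applying (1) to $u_N$ and $G$ gives

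$$\mathrm{Prob}\,(D_N)\le\delta.\tag{5}$$

**Lemma 3.2:** *Fix a plan and a number $\alpha<1$. Suppose that, for all large $T$, the expected total decrease of $\Phi(U)$ caused by rules 2 and 3 is at most $\alpha\Phi^*$. Then*
$$\liminf_{T\to\infty}\frac{H_T(F)}{\log T}\ge\frac{1-\delta}{\delta}(1-\alpha)\Phi^*.$$

**Proof:** Let $\tau_j$ be the stage at which window $j$ is stopped. Let $X_j,Y_j,Z_j,P_j$ count the stages of its active part whose pairs lie in

$$\{(a^0,s^0)\},\qquad R\times\{s^0\},\qquad\{a^0\}\times C,\qquad R\times C,$$

respectively. If the window is never active, set all five variables to zero. Rules 2 and 3 ensure that $Y_j,Z_j\le\delta\tau_j+1$. Define

$$\pi=\sum_j\mathbf EP_j,\qquad\theta=\sum_j\eta_j\,\mathbf E\tau_j.$$

Below, $o(1)$ refers to $T\to\infty$. The number of windows does not depend on $T$.

The quantity $\mathbf EP_j$ is the expected sum of $\varepsilon_t$ over the probes of window $j$. Hence $\mathbf EP_j\le\eta_jT_j=L$. The number of these probes is $Z_j+P_j$, so we also have

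$$\mathbf EP_j\le\eta_j\,\mathbf E(Z_j+P_j)\le\delta\eta_j\,\mathbf E\tau_j+\eta_j(1+L).$$

Summing over $j$ gives

$$\pi\le\delta\theta+o(1).\tag{6}$$

Next we account for the fall of $\Phi(U)$ from $\Phi^*$ to 0. By (3), the conditional expected decrease through rule 1 at a probe is at most $\varepsilon_t$. Thus rule 1 contributes at most $\pi$ in expectation. By Markov's inequality, rule 4 is applied in window $j$ with probability at most $\mathbf E\tau_j/T_j=\eta_j\mathbf E\tau_j/L$. Together with the hypothesis, this gives

$$\pi+\frac{\Phi^*}{L}\,\theta\ge(1-\alpha)\Phi^*.\tag{7}$$

Finally we bound the entropy. The entropy of the agent's distribution at stage $t$ is at least the binary entropy of $\varepsilon_t$. At a probe, this is at least $\varepsilon_t\log(1/\eta_j)$. At any other stage of an active window we have $\varepsilon_t\in(\eta_j,1]$, and concavity of the binary entropy gives the lower bound $(1-\varepsilon_t)\eta_j\log(1/\eta_j)$. The expected sum of $1-\varepsilon_t$ over the latter stages is $\mathbf EX_j$. Since $\eta_j\le\eta_1$, it follows from (2) that

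$$H_T(F)\ge\log(1/\eta_1)\Bigl(\pi+\sum_j\eta_j\,\mathbf EX_j\Bigr).$$

Now $X_j\ge\tau_j-T_{j-1}-Y_j-Z_j-P_j$, so

$$\mathbf EX_j\ge(1-2\delta)\,\mathbf E\tau_j-(T_{j-1}+2+L).$$

Since $\eta_j(T_{j-1}+2+L)=o(1)$, we obtain

$$\frac{H_T(F)}{\log(1/\eta_1)}\ge\pi+(1-2\delta)\theta-o(1)\ge(1-\alpha)\Phi^*+\Bigl(1-2\delta-\frac{\Phi^*}L\Bigr)\theta-o(1),$$

where the second inequality uses (7). The coefficient of $\theta$ is positive for large $T$. By (6) and (7), $\theta\ge(1-\alpha)\Phi^*/\delta-o(1)$. The lemma follows, because $\log(1/\eta_1)=(1-o(1))\log T$. □

The next lemma supplies the plan for part (b). By switching among columns, Nature turns the discovery of the matrix into a coupon collector's problem.

**Lemma 3.3:** *If $\mu\ge36$, there is a plan in which $O(U)$ is the set of all live columns and $\Phi^*\ge\frac1{40}km\ln\mu$.*

**Proof:** Put $\Phi(\emptyset)=0$, and define recursively

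$$\Phi(U)=\min_q\ \max_{s\text{ live}}\ \frac{1+\sum_{b\in U_s}q(b)\,\Phi(U\setminus\{(b,s)\})}{q(U_s)}.$$

Here $q$ ranges over distributions on $R$, and a zero denominator gives $+\infty$. The minimum is finite, as the uniform distribution shows. By lower semicontinuity it is attained at some $q_U$.

For every $q$, some live column has quotient at least $\Phi(U)$. Rearranging gives (3) for $x=q$, and scaling gives (3) in general. For $q=q_U$, every live column has quotient at most $\Phi(U)$, that is,

$$\sum_{b\in U_s}q_U(b)\bigl[\Phi(U)-\Phi(U\setminus\{(b,s)\})\bigr]\ge1.\tag{8}$$

Consider an auxiliary process that starts at $U=R\times C$. At each step it draws $b$ from $q_U$, independently draws $s$ uniformly from $C$, and deletes $(b,s)$ if it is present. Let $\sigma$ be the number of steps until at most $m/2$ columns are live. By (8), each of these steps decreases $\Phi$ by at least $1/2$ in conditional expectation. Since $\Phi\ge0$, we get $\mathbf E\sigma\le2\Phi^*$.

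We may realize the process by giving each row $b$ its own list of independent uniform columns, and reading the next item whenever $b$ is drawn. Let $\ell=\lfloor\frac m4\ln\mu\rfloor$. A given column is absent from the first $\ell$ items of a given list with probability

$$(1-1/m)^\ell\ge e^{-2\ell/m}\ge\mu^{-1/2}.$$

Suppose that $\sigma\le k\ell/2$. Then at least $k/2$ rows are drawn at most $\ell$ times in the first $\sigma$ steps. Hence there are sets $R'\subseteq R$ and $C'\subseteq C$, with $|R'|\ge k/2$ and $|C'|\ge m/2$, such that every column of $C'$ occurs among the first $\ell$ items of every list in $R'$.

When balls are thrown independently into bins, the probability that all bins in a given set are occupied is at most the product of their individual occupation probabilities (Dubhashi & Ranjan, 1998). Different lists are independent. A union bound over $R'$ and $C'$ therefore gives

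$$\mathrm{Prob}\,(\sigma\le k\ell/2)\le2^{k+m}\bigl(1-\mu^{-1/2}\bigr)^{km/4}\le\exp\Bigl(\max(k,m)\bigl(2\ln2-\tfrac14\sqrt\mu\bigr)\Bigr)<\frac12.$$

Thus $\Phi^*\ge\frac12\mathbf E\sigma\ge k\ell/8$. Since $\mu\ge36$, we have $\ell\ge\frac m5\ln\mu$. □

**Proof of Theorem 3.1:** For (a), take $\Phi(U)=|U|$, and let $O(U)$ consist of the first live column. Then (3) holds and $\Phi^*=km$. By (4), rule 2 causes an expected decrease of at most $\delta km$. An entry $e$ is deleted by rule 3 only if $D_{\{e\}}$ occurs. By (5), rule 3 therefore also causes an expected decrease of at most $\delta km$. Apply Lemma 3.2 with $\alpha=2\delta$.

For (b), take the plan of Lemma 3.3. Now rules 2 and 3 both empty $U$. If rule 3 is applied, choose one entry of $U$ from each live column to form a set $N$ for which $D_N$ occurs. There are $(k+1)^m-1$ nonempty sets with at most one entry in each column. By (4) and (5), the probability that rule 2 or rule 3 is ever applied is at most $(k+1)^m\delta\le1/4$. Lemma 3.2 with $\alpha=1/4$ gives the bound

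$$\frac{3(1-\delta)}{160\,\delta}\,km\ln\mu\ge\frac{km\ln\mu}{60\,\delta}.\qquad\square$$

## 4. Strategies with Logarithmic Entropy

We now construct strategies whose expected number of experiments over the entire infinite play is bounded. The agent raises its probability of experimenting after each stage at which an experiment could have been informative, and lowers it after every other stage. Nature can then keep this probability high only by exposing unknown entries to discovery.

Let $\Lambda=m$ if $k=1$, and let $\Lambda=2km(1+\ln\mu)$ if $k\ge2$.

**Theorem 4.1:** *Let $0<\delta<1$ and $0<\lambda\le\delta/4$. There is a $\delta$-optimal strategy $F$, with $K$ polynomial in $n$ and $1/\lambda$, such that for every $T$,*
$$H_T(F)\le\frac{\Lambda+\lambda}{\delta-2\lambda}\log(ekT)+n^3\log n+1.$$
*In particular, $\kappa(\delta)\le\Lambda/\delta$.*

**Proof:** Put $\gamma=\delta-2\lambda$ and $\varepsilon_0=\lambda^2/n^2$.

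*The strategy.* The play starts with an *opening*, in which the agent chooses its actions uniformly until some column is complete. Each stage of the opening reveals a new entry with conditional probability at least $1/n$. Hence its expected length is at most $n^3$.

The remaining stages are divided into *phases*. A new phase starts after each stage at which an entry becomes known, so there are at most $n^2$ phases. Within a phase the greedy action $a$ is fixed. Call a column $s$ *doubtful* if it is incomplete and $(a,s)$ is known. There are at most $m$ doubtful columns.

Define a distribution $q$ on $A\setminus\{a\}$ as follows. With probability $1/2$, choose uniformly. With probability $1/2$, choose a doubtful column uniformly, and take the first action whose entry in that column is unknown. If no column is doubtful, let $q$ be uniform.

At stage $t$ the agent *experiments* with probability $\varepsilon_t$, by drawing an action from $q$. Otherwise it plays $a$. Let $x_t=1$ if $s_t$ is doubtful, and let $x_t=0$ otherwise. Each phase starts with probability $\varepsilon_0$, and within a phase

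$$\varepsilon_{t+1}=\min\bigl\{1,\ \varepsilon_t\,(1+\lambda(x_t-\gamma))\bigr\}.\tag{9}$$

*The number of experiments.* For $1\le j\le k$, put $w_j=2\min(k/j,m)$ if $k\ge2$, and put $w_1=1$ if $k=1$. If a doubtful column has $j$ unknown entries, then $q$ gives the corresponding actions total probability at least $1/w_j$. For $k=1$ this is immediate, and for $k\ge2$ the probability is at least $\frac j{2k}+\frac1{2m}$.

Give a column with $j$ unknown entries the weight $w_1+\dots+w_{\min(j,k)}$, and let $\Psi$ be the total weight of the columns. We have

$$\sum_{j=1}^k\min(k/j,m)\le k(1+\ln\mu).$$

For $m\ge k$ this follows from the harmonic sum. For $m<k$ it follows from $\int_0^k\min(k/y,m)\,dy=k(1+\ln m)$. Thus $\Psi\le\Lambda$ at the end of the opening.

The potential $\Psi$ never increases. Given the history and $s_t$, its expected decrease at stage $t$ is at least $\varepsilon_tx_t$. Hence $\mathbf E\sum_t\varepsilon_tx_t\le\Lambda$, where the sum runs over all stages after the opening.

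By (9), $\varepsilon_{t+1}-\varepsilon_t\le\lambda\varepsilon_t(x_t-\gamma)$. At the last stage of a phase we read $\varepsilon_{t+1}$ as the value given by (9), before it is reset. Summing over any initial segment of a phase gives

$$\gamma\sum\varepsilon_t\le\sum\varepsilon_tx_t+\varepsilon_0/\lambda.$$

Adding over the phases, the expected total number of experiments satisfies

$$M:=\mathbf E\sum_t\varepsilon_t\le\frac{\Lambda+\lambda}{\gamma}.\tag{10}$$

This holds for every $u$ and every $G$.

*Entropy.* The opening contributes at most $n^3\log n$ to (2). A later stage contributes at most

$$\varepsilon_t\log\frac{ek}{\varepsilon_t}\le\varepsilon_t\log(ekT)+\frac1T,$$

where we used $y\log(1/y)\le1$ with $y=\varepsilon_tT$. The stated bound follows from (10).

*Optimality.* Call a stage *capped* if $\varepsilon_t(1+\lambda(x_t-\gamma))>1$. At a capped stage, $\varepsilon_t>1/2$ and $\varepsilon_{t+1}\ge\varepsilon_t$. At any other stage,

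$$\ln\varepsilon_{t+1}-\ln\varepsilon_t\ge\lambda(x_t-\gamma)-\lambda^2,$$

because $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. Within a phase, the net increase of $\ln\varepsilon_t$ is at most $\ln(1/\varepsilon_0)$. Consequently, over the first $\ell$ stages of a phase,

$$\sum x_t\le(\gamma+\lambda)\ell+\frac{\ln(1/\varepsilon_0)}\lambda+2\sum\varepsilon_t,\tag{11}$$

where the last term bounds the number of capped stages.

By Observation 2.1, a bad stage after the opening is an experiment, or has $x_t=1$, or reveals a new entry. Since $\gamma+\lambda=\delta-\lambda$, we obtain

$$B_T\le(\delta-\lambda)T+W\quad\text{for every }T.\tag{12}$$

Here $W$ is the length of the opening, plus the total number of experiments, plus $2\sum_t\varepsilon_t+n^2+n^2\lambda^{-1}\ln(1/\varepsilon_0)$. It does not depend on $T$, and

$$\mathbf EW\le\overline W:=n^3+\frac{3(\Lambda+\lambda)}\gamma+n^2+\frac{n^2}\lambda\ln\frac{n^2}{\lambda^2}.$$

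Take $K=\lceil\overline W/\lambda^2\rceil$, which is polynomial in $n$ and $1/\lambda$. By Markov's inequality, $W\le\lambda K$ with probability at least $1-\lambda$. In that case (12) gives $B_T\le\delta T$ for every $T\ge K$. □

Theorems 3.1 and 4.1 determine $\kappa(\delta)$ within a factor $O(1+\ln\mu)$ for all $\delta\le1/4$. When $\delta\le\frac14(k+1)^{-m}$ they give

$$\kappa(\delta)=\Theta\Bigl(\frac{km(1+\ln\mu)}\delta\Bigr)$$

with absolute constants. Here we use part (a) of Theorem 3.1 for $\mu<36$ and part (b) otherwise.

With two actions we can close the gap completely. The agent can use the permitted fraction of bad stages, and also the permitted probability of failure, to save randomness.

**Theorem 4.2:** *If $n_A=2$ and $0<\delta<1/2$, then*
$$\kappa(\delta)=\frac{(n_S-1)(1-\delta)(1-2\delta)}\delta.$$

**Proof:** The lower bound is Theorem 3.1(a). For the upper bound, fix $0<\lambda\le\delta/4$, and put $\gamma=\delta-2\lambda$ and $\gamma'=\gamma/(1-\gamma)<1$. We modify the preceding strategy.

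The $i$-th stage of a phase is *reserved* if $\lfloor\gamma i\rfloor>\lfloor\gamma(i-1)\rfloor$. At a reserved stage the agent plays the non-greedy action and skips the update (9). At the other stages it acts as before, with $\gamma'$ in place of $\gamma$. The proofs of (10) and (11) apply to the unreserved stages, with $\gamma'$ in place of $\gamma$. The modified strategy $F'$ therefore satisfies

$$H_T(F')\le\frac{m+\lambda}{\gamma'}\log T+O(1).$$

Consider the first $\ell$ stages of a phase. There are two cases.

- The greedy action is a $CR$ action. Then only experiments and reserved stages can be bad, and at most $\gamma\ell$ stages are reserved.
- The greedy action is not a $CR$ action. Then the other action is one, so no reserved stage is bad. The number $\ell'$ of unreserved stages is at most $\min\{\ell,(1-\gamma)\ell+1\}$. Thus the leading term of (11) is $(\gamma'+\lambda)\ell'\le(\gamma+\lambda)\ell+1$.

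Hence (12) holds with $W+n^2$ in place of $W$. For a suitable $K$, the strategy $F'$ violates the event in (1) with probability at most $\lambda$.

Now begin with a lottery. Each of the two constant strategies is chosen with probability $\delta-\lambda$, and $F'$ is chosen with probability $1-2\delta+2\lambda$. At least one constant strategy never has a bad stage. The failure probability is therefore at most $(\delta-\lambda)+\lambda=\delta$. Conditioning on the lottery shows that the entropy is at most $\log3+(1-2\delta+2\lambda)H_T(F')$. Letting $\lambda\to0$ completes the proof. □

The restriction $\delta<1/2$ cannot be removed. With two actions and $\delta\ge1/2$, one coin toss between the two constant strategies is $\delta$-optimal.

We end this section with the cost of being $\delta$-optimal for all $\delta$ simultaneously.

**Corollary 4.3:** *Let $n_A,n_S\ge2$, and let $g$ be a positive function. There is an optimal strategy $F$ with $H_T(F)\le g(T)\log T$ for all large $T$ if and only if $g(T)\to\infty$.*

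**Proof:** Necessity follows from Theorem 3.1(a) by letting $\delta\to0$.

For sufficiency, put $\delta_i=2^{-i}$. Theorem 4.1 gives a $\delta_i$-optimal strategy $F_i$, an integer $K_i$ as in (1), and a constant $d_i$ such that $H_T(F_i)\le d_i\log T$ for $T\ge2$. Choose integers $2\le t_1<t_2<\cdots$ with

$$t_i\ge K_i/\delta_i,\qquad t_{i+1}\ge t_i/\delta_i,\qquad g(T)\ge d_1+\dots+d_i\ \text{ for all }T>t_i.$$

Play a fixed action up to stage $t_1$, and run $F_i$ afresh on the stages $t_i<t\le t_{i+1}$. The chain rule gives the entropy bound.

With probability at least $1-\delta_i$, the first $\ell$ stages of run $i$ contain at most $K_i+\delta_i\ell$ bad stages, for every $\ell$. With probability at least $1-2\delta_j$, this holds for all $i\ge j$. In that case, for $i>j$ and $t_i<T\le t_{i+1}$,

$$B_T\le t_{i-1}+K_{i-1}+\delta_{i-1}T+K_i+\delta_iT\le4\delta_jT.$$

Since $j$ is arbitrary, the strategy is optimal. □

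## 5. Fixed Sequences of States

Monderer and Tennenholtz call a strategy of Nature *stationary* if it is a fixed sequence of states. Against such a strategy the agent can draw one short schedule of experiments and repeat it forever.

**Proposition 5.1:** *Let $0<\delta<1$. There is a strategy that makes at most $8\log n+6\log(1/\delta)+15$ fair coin tosses, all before the first stage, and satisfies (1) for every $u$ and every fixed sequence of states, with $K\le130n^4/\delta^3$.*

**Proof:** Let $p$ be the least power of two that is at least $65n^4/\delta^3$. Let $d=\lfloor\delta p/(4n)\rfloor$, so that $d\ge\delta p/(8n)$. Label the stages periodically by the $p$ elements of the field $GF(p)$. Fix disjoint sets $I_a\subseteq GF(p)$ of size $d$, one for each action.

The agent draws $y,z\in GF(p)$ independently and uniformly. This takes $2\log p$ tosses, which is within the stated bound. At a stage with label $i$, it plays $a$ if $yi+z\in I_a$. If there is no such $a$, it plays the greedy action.

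Fix a sequence of states. For each state $s$, let $Q_s$ consist of the first $d$ distinct labels with which $s$ occurs, or of all such labels if there are fewer than $d$. These sets do not depend on $y$ and $z$.

The variables $yi+z$ are uniform and pairwise independent. If $|Q_s|=d$, the number of $i\in Q_s$ with $yi+z\in I_a$ therefore has mean $d^2/p$ and variance at most $d^2/p$. By Chebyshev's inequality, it is zero with probability at most $p/d^2$. Thus, outside an event of probability at most

$$\frac1p+\frac{n^2p}{d^2}\le\frac{65n^4}{\delta^2p}\le\delta,$$

we have $y\ne0$, and every column $s$ with $|Q_s|=d$ is complete once $s$ has occurred with all the labels in $Q_s$.

Suppose that this is the case. By Observation 2.1, the label $i$ of a bad stage lies in some $Q_s$ or satisfies $yi+z\in\bigcup_aI_a$. There are at most $2nd\le\delta p/2$ such labels. For $T\ge p$ we obtain $B_T\le\frac{\delta p}2\lceil T/p\rceil\le\delta T$. Take $K=p$. □

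This strategy has bounded entropy, so Theorem 3.1 yields the following separation.

**Corollary 5.2:** *For all $n_A,n_S\ge2$ and $0<\delta<1/2$, there is a strategy that satisfies (1) for every $u$ and every stationary strategy of Nature, but is not $\delta'$-optimal for any $\delta'<1/2$.*

At the end of their Section 2, Monderer and Tennenholtz assert that satisfying (1) against stationary strategies implies $\delta$-optimality. Corollary 5.2 shows that this is false. Their argument conditions on the realized sequence of states. When Nature reacts to past actions, this conditioning changes the distribution of the agent's coin tosses. The statement of their main theorem remains true, since our Theorem 4.1 proves it directly against every strategy of Nature.

## 6. Discussion

The model, the greedy rule and the impossibility of deterministic strategies are due to Monderer and Tennenholtz (1997). Our lower bound builds on their device of using several utility functions that agree on everything the agent has seen.

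The closest work on the amount of randomness concerns repeated games with known payoffs. Neyman and Okada (1999, 2000) introduced strategic entropy, and the idea that an opponent who observes the play can exhaust a limited supply of it goes back to them. They showed that the asymptotic value of a repeated zero-sum game with bounded entropy is governed by the entropy available per stage. In particular, $o(T)$ bits guarantee asymptotically no more than pure actions do. In our setting randomness serves only to make finitely many discoveries, and the threshold lies at $\log T$.

The interaction in Sections 3 and 4 resembles an inspection game (see von Stengel, 2016). It also resembles apple tasting (Helmbold, Littlestone, & Long, 2000), for which deterministic learners were studied by Chase and Mehalel (2024). Filmus, Hanneke, Mehalel, and Moran (2024) compare deterministic with randomized learners, and oblivious with adaptive adversaries, under bandit feedback. These works measure payoffs or mistakes, whereas we fix the performance requirement and measure entropy. Two of our tools are standard. The update (9) is a multiplicative rule in the spirit of Littlestone and Warmuth (1994), and Proposition 5.1 uses the two-point sampling of Chor and Goldreich (1989).

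One gap remains. When there are many actions and many states, and $\frac14(k+1)^{-m}<\delta\le\frac14$, our bounds on $\kappa(\delta)$ differ by a factor of order $\ln\min(k,m)$. In that range the agent may be able to save randomness by abandoning the last few unknown entries. We do not know the exact order of $\kappa(\delta)$ there.

## References

Chase, Z., & Mehalel, I. (2024). Deterministic apple tasting. arXiv:2410.10404.

Chor, B., & Goldreich, O. (1989). On the power of two-point based sampling. *Journal of Complexity, 5*, 96–106.

Dubhashi, D., & Ranjan, D. (1998). Balls and bins: A study in negative dependence. *Random Structures and Algorithms, 13*, 99–124.

Filmus, Y., Hanneke, S., Mehalel, I., & Moran, S. (2024). Bandit-feedback online multiclass classification: Variants and tradeoffs. arXiv:2402.07453.

Han, T. S., & Hoshi, M. (1997). Interval algorithm for random number generation. *IEEE Transactions on Information Theory, 43*, 599–611.

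Helmbold, D. P., Littlestone, N., & Long, P. M. (2000). Apple tasting. *Information and Computation, 161*, 85–139.

Knuth, D. E., & Yao, A. C. (1976). The complexity of nonuniform random number generation. In Traub, J. F. (Ed.), *Algorithms and Complexity: New Directions and Recent Results*, pp. 357–428. Academic Press.

Littlestone, N., & Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation, 108*, 212–261.

Monderer, D., & Tennenholtz, M. (1997). Dynamic non-Bayesian decision making. *Journal of Artificial Intelligence Research, 7*, 231–248.

Neyman, A., & Okada, D. (1999). Strategic entropy and complexity in repeated games. *Games and Economic Behavior, 29*, 191–223.

Neyman, A., & Okada, D. (2000). Repeated games with bounded entropy. *Games and Economic Behavior, 30*, 228–247.

von Stengel, B. (2016). Recursive inspection games. *Mathematics of Operations Research, 41*, 935–952.
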